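# A History-Aware Random Walk with an Optimal Finite Population Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Averages over an online social network are usually estimated from a random walk. Zhou, Zhang and Das showed that their history-aware walk, CNRW, keeps the stationary distribution of simple random walk (SRW) and has no larger asymptotic variance. Other history-aware walks reach an error of order $1/n$, or nearly so, after $n$ steps. These guarantees do not say that history helps at a given $n$. We show that it can hurt: the mean squared error of CNRW can exceed that of SRW by a factor of order $|V|$.

We develop the *Balanced Neighbors Random Walk* (BNRW), which uses only neighborhood queries and has guarantees for every graph and every $n$. Started from the stationary distribution of SRW, it has exactly that distribution at each step. Its variance obeys the asymptotic variance formula of SRW, up to an arbitrarily small loss, already at finite $n$. It also decays as $1/n^2$, so that $n$ steps of BNRW do the work of $\Omega(n+n^2/|E|)$ steps of SRW. For bounded attributes the error is $O(t_{\rm mix}\sqrt{|V|}/n)$. This is optimal for equal-weight sampling up to the factor $t_{\rm mix}$ on every graph. On regular expanders the error is optimal up to a constant.

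## 1 Introduction

### 1.1 Motivation

An analyst outside a social network can look up one user at a time and read that user's attributes and friends. Lookups are rationed, so population averages are estimated from a walk of limited length. What the analyst needs is a bound on the error at that length.

Survey sampling suggests what memory should buy. Sampling without replacement never has larger variance than sampling with replacement, and it gains substantially once the sample is comparable to the population. We look for a walk with the analogous properties.

### 1.2 Existing Techniques and Their Problems

CNRW [1] draws the successor of each directed edge without replacement. The main theorem of [1] says that its asymptotic variance is at most that of SRW. Self-repellent walks [4, 5] make the asymptotic variance arbitrarily small. The true self-avoiding walk of Ding and Anantharam [6] has error $O(\sqrt{\log n}/n)$ almost surely. The rotor walks analyzed by Holroyd and Propp [7] have error $O(1/n)$.

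The exponent of $n$ cannot be improved, because visit counts are integers. The remaining problem is the dependence on the graph. The last two results balance the exits from each node and then add up the imbalances in absolute value. In general, this argument guarantees a gain over SRW only after about $|E|^2$ steps (Section 6). For CNRW the delay is real. We give a tree on which it is worse than SRW from a constant number of steps until order $|E|^2$ steps.

### 1.3 Our Idea: A Memory That Starts in Equilibrium

A walk that starts with an empty memory treats new territory differently from old territory, and this creates bias. BNRW starts its counters at random values, chosen so that the position and the memory are jointly stationary. The total error is then the change of a linear function of nearly independent counters. Contributions from different nodes therefore add in squares.

Random initial memory has been used to study self-repelling motions in continuous time [8, 9]. We add two ingredients. One is a counter per node, which replaces $|E|$ by $|V|$ as the population size on rapidly mixing graphs. The other is a mechanism that ties a hidden continuous clock to the number of visits, so that the output is a discrete walk with equally weighted samples.

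### 1.4 Summary of Contributions

Let $\sigma^2$ be the asymptotic variance of SRW for an attribute $f$, and let $s^2$ be the stationary variance of $f$. Fix $\varepsilon\in(0,1]$.

- BNRW preserves the stationary distribution of SRW exactly at every step (Theorem 1).
- For every graph and every $n$, its variance is at most
$$\min\left\{\frac{(1+\varepsilon)\sigma^2+\varepsilon s^2}{n},\ \frac{C|E|(\sigma^2+s^2)}{\varepsilon^2n^2},\ \frac{C|V|\,t_{\rm mix}^2\|f\|_\infty^2}{\varepsilon^2n^2}\right\},$$
where $C$ is universal. The last two bounds hold from any starting node, without burn-in, at a logarithmic cost (Theorem 2).
- We compare BNRW with the actual finite-length variance of SRW (Corollary 2).
- We prove lower bounds for all samplers (Theorem 3), and separate BNRW from CNRW by a factor of order $|V|$ in mean squared error (Theorem 4).

### 1.5 Paper Organization

Section 2 fixes the model. Section 3 defines and analyzes BNRW, and Section 4 contains the lower bounds. Section 5 discusses extensions and limitations. Section 6 reviews related work and Section 7 concludes.

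## 2 Preliminaries

### 2.1 Access Model for Online Social Networks

The network is a finite connected simple graph $G=(V,E)$ with $m=|E|\ge1$. A query to $u$ returns its neighbor set $N(u)$ and its attribute $f(u)$. We write $k_u=|N(u)|$. The sampler knows nothing else about $G$. In one step, a walk moves along an edge or *idles* at its current node. Each step thus costs at most one query.

### 2.2 Random Walk

SRW has kernel $P(u,v)=1/k_u$ for $v\in N(u)$ and stationary distribution $\pi(u)=k_u/2m$. Let $\mu=\pi(f)$ and $s^2=\operatorname{Var}_\pi f$. Let $h$ solve
$$(I-P)h=f-\mu,\qquad \pi(h)=0.$$
The asymptotic variance of SRW is $\sigma^2=2\langle f-\mu,h\rangle_\pi-s^2$. We put
$$W=\sigma^2+s^2=2\langle f-\mu,h\rangle_\pi=\frac1m\sum_{uv\in E}(h(u)-h(v))^2 .$$
In particular $s^2\le W$. We write $t_{\rm mix}$ for the time at which the lazy walk $(I+P)/2$ is within total variation distance $1/4$ of $\pi$ from every start.

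### 2.3 Performance Measures for Sampling

For a walk $Y_0,Y_1,\dots$ we use
$$\hat\mu_n=\frac1n\sum_{t=1}^nf(Y_t),\qquad \bar\mu_n=\frac1n\sum_{t=1}^n\frac{f(Y_{t-1})+f(Y_t)}2 .$$
The first is the estimator of [1]. The second gives half weight to the two endpoints. Write $\|\cdot\|$ for the $L^2$ norm of a random variable. If every $Y_t$ has law $\pi$, both estimators are unbiased and $\|\hat\mu_n-\bar\mu_n\|\le s/n$.

Our $1/n$ error bounds involve the quantity $R$ defined by
$$R^2=\sum_{v\in V}(f(v)-\mu)^2+\min\Big\{\sum_{v\in V}h(v)^2,\ mW\Big\}.$$
Since $\sum_v(f(v)-\mu)^2\le2ms^2$, we always have
$$R^2\le3mW.\tag{1}$$

## 3 BNRW: Balanced Neighbors Random Walk

### 3.1 Main Idea and Justification

**Parameters.** Fix $\varepsilon\in(0,1]$, and put $\eta=\varepsilon/12$ and $K=1+2\eta$. Define three probability densities on $\mathbb R$:
$$\chi(x)=\tfrac\eta2e^{-\eta|x|},\qquad \psi(x)=\int_0^1\chi(x-t)\,dt,\qquad \rho(x)=\int_0^1\psi(x-t)\,dt .$$
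Thus $\rho$ is the law of a Laplace variable plus two independent uniform variables on $[0,1]$. Put
$$\bar\psi(x)=\frac{\psi(x)+\psi(x-1)}2,\qquad\bar\rho(x)=\frac{\rho(x)+\rho(x-1)}2,\qquad\gamma=K\bar\psi-\rho .$$
Lemma 1 below shows that $\gamma>0$.

**Memory.** Each edge has a real counter $w_{uv}=-w_{vu}$. Each node has two real counters $y_v$ and $d_v$. The state is $z=(u,w,y,d)$, where $u$ is the current node.

Between two steps a hidden clock runs. We call this interval a *sojourn*. During a sojourn at $u$:

- $w_{uv}$ increases at speed $1/k_u$ for each $v\in N(u)$;
- $y_u$ increases at speed $1$, and $y_v$ decreases at speed $1/k_u$ for each $v\in N(u)$;
- $d_u$ decreases at speed $K$.

**Transitions.** Let
$$b_{uv}=\frac\eta2\big(\operatorname{sgn}w_{uv}+\operatorname{sgn}y_u-\operatorname{sgn}y_v\big),\qquad b_u=\frac1{k_u}\sum_{v\in N(u)}b_{uv}.$$
Then $b_{vu}=-b_{uv}$ and $|b_{uv}|\le3\eta/2$. A move to $v\in N(u)$ and an idle step occur at the respective rates
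$$\lambda_v(z)=\frac{1+b_{uv}}{k_u}\cdot\frac{\rho(d_u)}{\bar\rho(d_u)},\qquad\lambda_{\rm idle}(z)=\frac{\gamma(d_u)}{\bar\rho(d_u)} .\tag{2}$$
After either kind of step, the $d$-counter of the node where the walk now stands increases by $1$. We write $Z_t$ for the state just after step $t$, and $Y_t$ for its node.

**Initial state.** Let $q$ be the product law in which $u\sim\pi$, all $w$- and $y$-counters have density $\chi$, and all $d$-counters have density $\rho$. Define
$$\nu(z)=q(z)L(z),\qquad L(z)=\frac{(1-b_u)\rho(d_u-1)+\gamma(d_u-1)}{K\rho(d_u)} .$$
Under $q$, given $u$, the variable $b_u$ has mean zero and is independent of $d_u$. Also $\int\gamma=K-1$. Hence $\nu$ is a probability law whose node marginal is $\pi$.

BNRW *started from $\pi$* has $Z_0\sim\nu$. BNRW *started from $v$* has $Z_0\sim\nu(\,\cdot\mid u=v)$. Only the counters of the starting node, its edges and its neighbors are affected by $L$.

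**Intuitive justification.** The counter $w_{uv}$ compares the time per unit degree spent at $u$ and at $v$. The counter $y_v$ compares the time spent at $v$ with the time its neighbors should have passed to it. Both push the walk toward neglected nodes. The counter $d_v$ keeps the number of visits to $v$ close to $K$ times the clock time spent there. The idle steps supply the small correction that makes this last constraint compatible with exact stationarity.

### 3.2 Theoretical Analysis

We begin with some estimates on the densities. Let
$$\zeta(x)=\int_0^1\left(\tfrac12-t\right)\chi(x-t)\,dt .$$

**Lemma 1.** *For all $x$:*

1. $e^{-\eta}\le\rho(x-1)/\rho(x)\le e^\eta$ *and* $\bar\rho'(x)=\bar\psi(x)-\bar\psi(x-1)$;
2. $\bar\psi(x)-\rho(x)=\zeta(x)-\zeta(x-1)$;
3. $|\zeta(x)|+|\zeta(x-1)|\le\eta\rho(x)/2$;
4. $\eta\rho(x)\le\gamma(x)\le3\eta\rho(x)$.

*Proof.* The ratio bound holds for $\chi$ and survives averaging. The derivative formula follows from $\rho'(x)=\psi(x)-\psi(x-1)$.

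Integration by parts gives $\bar\psi(x)-\rho(x)=\int_0^1(\frac12-t)\psi'(x-t)\,dt$. Since $\psi'(x)=\chi(x)-\chi(x-1)$, this is (2) of the lemma.

Another integration by parts gives $\zeta(x)=\frac12\int_0^1t(1-t)\chi'(x-t)\,dt$. As $|\chi'|=\eta\chi$ almost everywhere,
$$|\zeta(x)|+|\zeta(x-1)|\le\frac\eta2\int_0^2\min(t,2-t)\,\chi(x-t)\,dt=\frac\eta2\rho(x).$$
Finally, the second and third claims give $|\bar\psi-\rho|\le\eta\rho/2$. So $\gamma/\rho$ lies between $3\eta/2-\eta^2$ and $5\eta/2+\eta^2$. ∎

**Sampling distribution.** To describe the walk backward in time, define
$$\lambda^*_v(z)=\frac{1-b_{uv}}{k_u}\cdot\frac{\rho(d_u-1)}{\bar\rho(d_u)},\qquad\lambda^*_{\rm idle}(z)=\frac{\gamma(d_u-1)}{\bar\rho(d_u)} .\tag{3}$$
The index $v$ now means that the walk arrived from $v$. Let $\lambda$ and $\lambda^*$ be the totals of the rates (2) and (3). By Lemma 1, both lie between $(1-\eta/2)e^{-\eta}$ and $(1+9\eta/2)e^\eta$, and $L\le(1+9\eta/2)e^\eta/K$. Since $\eta\le1/12$,
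$$\tfrac78\le\lambda,\lambda^*\le2,\qquad L\le\tfrac43 .\tag{4}$$

**Theorem 1.** *Start BNRW from $\pi$. Then $(Z_t)$ is stationary, and $Y_t\sim\pi$ for every $t$. With probability $1/K$ a step is a move along a uniformly distributed directed edge. Otherwise it is an idle step at a node with law $\pi$. Read backward in time, the process follows the reversed counter motion and undoes steps at the rates (3).*

*Proof.* Densities are taken with respect to counting measure on nodes and Lebesgue measure on counters. Put $p(z)=q(z)\bar\rho(d_u)/\rho(d_u)$, so that $\nu=p\lambda^*/K$.

**Step 1: one step.** Suppose a step of type $j$ takes $z$ to $z'$. Let $i$ be its backward type, which is the old node for a move and "idle" otherwise. Then
$$p(z)\lambda_j(z)=p(z')\lambda^*_i(z').\tag{5}$$
For an idle step both sides equal $q(z)\gamma(d_u)/\rho(d_u)$. For a move $u\to v$ both sides equal $q(z)(1+b_{uv})/k_u$, because $b_{vu}=-b_{uv}$ and $\pi(u)/k_u=\pi(v)/k_v$.

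**Step 2: one sojourn.** During a sojourn at $u$, the logarithm of the product of the $\chi$-factors of $p$ has derivative $-2b_u$, except at finitely many times. Therefore
$$\frac{d}{dt}\log p=-2b_u-K\frac{\bar\rho'(d_u)}{\bar\rho(d_u)} .$$
On the other hand,
$$\bar\rho(d_u)\lambda=K\bar\psi(d_u)+b_u\rho(d_u),\qquad\bar\rho(d_u)\lambda^*=K\bar\psi(d_u-1)-b_u\rho(d_u-1).$$
By Lemma 1 the derivative of $\log p$ equals $\lambda^*-\lambda$. So a sojourn from $z$ to $z'$ satisfies
$$p(z)\,e^{-\int\lambda}=p(z')\,e^{-\int\lambda^*},\tag{6}$$
with both integrals taken over the sojourn.

**Step 3: a trajectory.** Add a step $0$ leading to $Z_0$, choosing its backward type $i$ with probability $\lambda^*_i/\lambda^*$. Write $z_t^-$ and $z_t$ for the states before and after step $t$, and $j_t,i_t$ for its two types. Let $\int_t$ denote integration over the sojourn before step $t$. By (5), the density of steps $0,\dots,r$ and the sojourns between them is
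$$\frac{p(z_0^-)\lambda_{j_0}(z_0^-)}K\prod_{t=1}^re^{-\int_t\lambda}\,\lambda_{j_t}(z_t^-).$$
Applying (5) and (6) alternately turns this into
$$\frac{p(z_r)\lambda^*_{i_r}(z_r)}K\prod_{t=1}^re^{-\int_t\lambda^*}\,\lambda^*_{i_{t-1}}(z_{t-1}).$$
For fixed types and sojourn lengths, the map $z_0^-\mapsto z_r$ translates the counters, so its Jacobian is $1$. The second expression is the density of a trajectory run backward from $z_r\sim\nu$ with rates (3). This proves stationarity and the backward description.

In particular, each step has density $p(z)\lambda_j(z)/K$ in its prior state and type. Integrating the expressions in Step 1 gives mass $1/(2mK)$ to each directed edge. It gives mass $\pi(u)(K-1)/K$ to idling at $u$. ∎

**Improvement on sampling efficiency.** Our main theorem is the following.

**Theorem 2.** *For every connected graph, every $f$, every $\varepsilon\in(0,1]$ and every $n\ge1$:*

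*(a) BNRW started from $\pi$ satisfies*
$$\operatorname{Var}(\bar\mu_n)\le\frac{\sigma^2+\varepsilon W}n=\frac{(1+\varepsilon)\sigma^2+\varepsilon s^2}{n}.$$

*(b) BNRW started from $\pi$ satisfies*
$$\|\bar\mu_n-\mu\|\le\frac{48R}{\varepsilon n}.$$

*(c) BNRW started from any node $v$ satisfies, with probability at least $1-\delta$,*
$$|\bar\mu_n-\mu|\le\frac{56R}{\varepsilon n}\ln\frac8{\delta\,\pi(v)} .$$

*Parts (b) and (c) also hold for $\hat\mu_n$.*

Conditioning on $Y_0=v$ multiplies the mean squared error by at most $1/\pi(v)$. So, from every start, (b) gives long-run visit frequencies $\pi$ and asymptotic variance zero. Both conclusions of [1] thus hold for BNRW.

*Proof.* We may assume that $\mu=0$ and $f\ne0$. Steps 1–3 prove (a) by a forward–backward martingale decomposition in the manner of Lyons and Zheng [10]. Steps 4–5 prove (b) and (c).

**Step 1: splitting each step in two.** For adjacent $u,v$ put
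$$\alpha_{uv}=K(h(v)-h(u))+f(u).$$
Then $\alpha_{uv}+\alpha_{vu}=f(u)+f(v)$, and the average of $\alpha_{uv}$ over $v\in N(u)$ is $(1-K)f(u)$. For a state $z$ at node $u$, write $x=d_u$ and define
$$B(z)=\frac1{k_u}\sum_{v\in N(u)}b_{uv}\alpha_{uv},\qquad c(z)=\frac{\rho(x)B(z)+Kf(u)\big(\zeta(x)+\zeta(x-1)\big)}{\gamma(x)} .$$
The function $B$ does not depend on the $d$-counters, and $c$ is bounded by Lemma 1. Give each step two marks:

- a move $u\to v$ has $g^+=\alpha_{uv}$ and $g^-=\alpha_{vu}$;
- an idle step from state $z$ has $g^+=f(u)-c(z)$ and $g^-=f(u)+c(z)$.

In both cases step $t$ satisfies $g_t^++g_t^-=f(Y_{t-1})+f(Y_t)$.

Let $D(z)$ be the sum of rate times $g^+$ over the steps leaving $z$. Let $D^*(z)$ be the sum of backward rate times $g^-$ over the steps entering $z$. Lemma 1 gives $\gamma(x)=(K-1)\rho(x)+K(\zeta(x)-\zeta(x-1))$. Abbreviating $f=f(u)$, we obtain
$$\begin{aligned}
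\bar\rho(x)D&=\rho(x)\big[(1-K)f+B\big]+\gamma(x)f-\rho(x)B-Kf\big[\zeta(x)+\zeta(x-1)\big]\\&=-2Kf\,\zeta(x-1),\\[2pt]
\bar\rho(x)D^*&=\rho(x-1)\big[(1-K)f-B\big]+\gamma(x-1)f+\rho(x-1)B+Kf\big[\zeta(x-1)+\zeta(x-2)\big]\\&=2Kf\,\zeta(x-1).
\end{aligned}$$
Lemma 1, applied at $x$ and at $x-1$, gives $|\zeta(x-1)|\le\eta\bar\rho(x)/2$. Hence
$$D^*=-D,\qquad|D(z)|\le K\eta\,|f(u)|.\tag{7}$$

**Step 2: two martingales.** Consider a single sojourn with a given initial state. Let $\tau$ be its length, $F(r)=\Pr(\tau>r)$, and $A(r)$ the integral of $D$ over its first $r$ time units. For the mark $g^+$ of the step that ends it,
$$\mathbb E g^+=\int_0^\infty FD\,dr=\mathbb EA(\tau),\qquad\mathbb E[g^+A(\tau)]=\int_0^\infty FDA\,dr=\tfrac12\mathbb EA(\tau)^2 .$$
So $g^+-A(\tau)$ has mean zero and second moment $\mathbb E(g^+)^2$.

Let $I_t=\int_tD$. The variables $g_t^+-I_t$ are therefore martingale differences, each of norm $\|g^+\|$. By Theorem 1 and (7), the same calculation in reverse time shows that the variables $g_t^-+I_{t+1}$ are backward martingale differences, each of norm $\|g^-\|$. Moreover,
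$$2n\bar\mu_n=\sum_{t=1}^n(g_t^+-I_t)+\sum_{t=1}^n(g_t^-+I_{t+1})+I_1-I_{n+1}.$$
By (4), a sojourn length has conditional second moment at most $2(8/7)^2$. Together with (7) and $K\le7/6$, this gives $\|I_t\|\le2\eta s$. Put $\Gamma^2=(\|g^+\|^2+\|g^-\|^2)/2$. Then
$$\|n\bar\mu_n\|\le\sqrt n\,\Gamma+2\eta s\le\sqrt n\,(\Gamma+2\eta s).\tag{8}$$

**Step 3: the size of the marks.** Over a uniform directed edge,
$$\mathbb E\alpha_{uv}^2=K^2W-(2K-1)s^2\le K^2W .$$
By the law of a step found in Theorem 1,
$$\Gamma^2=\frac{\mathbb E\alpha_{uv}^2+(K-1)s^2+J}K=KW-s^2+\frac JK,\qquad J=\mathbb E_q\Big[\frac{\gamma(d_u)}{\rho(d_u)}c^2\Big].$$
Lemma 1 gives $J\le\eta^{-1}\mathbb E_q\big(|B|+K\eta|f(u)|/2\big)^2$. By Cauchy–Schwarz, $\mathbb E_qB^2\le(3\eta/2)^2K^2W$. Since $s^2\le W$, it follows that $J\le4\eta K^2W$. Hence $\Gamma^2+s^2\le(1+2\eta)(1+4\eta)W$.

Using $2s\Gamma\le\Gamma^2+s^2$ and $\eta\le1/12$,
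$$(\Gamma+2\eta s)^2\le\big[(1+2\eta)^2(1+4\eta)+4\eta^2\big]W-s^2\le(1+12\eta)W-s^2=\sigma^2+\varepsilon W .$$
With (8), this proves (a).

**Step 4: the counters record the error.** Let $\ell_u$ be the clock time spent at $u$ between steps $0$ and $n$. Let $n_u$ be the number of $t\in\{1,\dots,n\}$ with $Y_t=u$. The counters change by
$$\Delta d_u=n_u-K\ell_u,\qquad\Delta y_v=\ell_v-\sum_{u\in N(v)}\frac{\ell_u}{k_u},\qquad\Delta w_{uv}=\frac{\ell_u}{k_u}-\frac{\ell_v}{k_v} .$$
Since $f=(I-P)h$,
$$\sum_uf(u)\ell_u=\sum_vh(v)\,\Delta y_v=\sum_{uv\in E}(h(u)-h(v))\,\Delta w_{uv}.$$
Let $H(z)$ be $\sum_vh(v)y_v$ or $\sum_{uv\in E}(h(u)-h(v))w_{uv}$, whichever has the smaller sum of squared coefficients. That sum is the minimum in the definition of $R^2$. Put
$$\Phi(z)=\sum_vf(v)(d_v-1)+KH(z)-\tfrac12f(u).$$
Then
$$n\bar\mu_n=\Phi(Z_n)-\Phi(Z_0).\tag{9}$$
Omitting the last term of $\Phi$ gives the same identity for $n\hat\mu_n$. The estimates below apply to either version.

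**Step 5: moments and tails.** Under $q$, the terms of $\Phi$ are independent and centered. The variances of $\chi$ and $\rho$ are $2/\eta^2$ and $2/\eta^2+1/6$. Using $s^2\le\sum_vf(v)^2$ and $K^2\ge1+4\eta$, we get $\mathbb E_q\Phi^2\le2K^2R^2/\eta^2$. Both $Z_0$ and $Z_n$ have law $\nu\le\frac43q$. So (9) yields
$$\mathbb E(n\bar\mu_n)^2\le4\cdot\frac43\cdot\frac{2K^2R^2}{\eta^2}\le\frac{16R^2}{\eta^2},$$
which is (b).

For (c), take $\theta=\eta/(2KR)$. Under $q$, the function $\Phi$ is a sum of three independent parts:

- Laplace variables with coefficients $a_i$, where $\sum a_i^2\le K^2R^2$;
- two centered uniform variables per node, with coefficient $f(v)$;
- a term bounded by $R/2$.

Their contributions to $\mathbb E_qe^{\pm\theta\Phi}$ are at most $\prod_i(1-\theta^2a_i^2/\eta^2)^{-1}\le4/3$, $e^{\eta^2/48}$ and $e^{\eta/4}$, respectively. Hence $\mathbb E_\nu e^{\pm\theta\Phi}\le2$. By (9) and a union bound,
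$$\Pr(n|\bar\mu_n|>2x)\le8e^{-\theta x}.$$
Conditioning on $Y_0=v$ multiplies this by at most $1/\pi(v)$. Since $2/\theta\le56R/\varepsilon$, part (c) follows. ∎

**Corollary 1.** *If $|f|\le1$, BNRW started from $\pi$ satisfies*
$$\|\hat\mu_n-\mu\|\le\min\left\{4\sqrt{\frac{t_{\rm mix}}n},\ \frac{136\,t_{\rm mix}\sqrt{|V|}}{\varepsilon n}\right\}.$$
*On regular graphs whose spectral gap is bounded below, and for fixed $\varepsilon$, the error is $O(\min\{n^{-1/2},\sqrt{|V|}/n\})$, whatever the degree.*

*Proof.* We have $h=\frac12\sum_{t\ge0}\big(\frac{I+P}2\big)^t(f-\mu)$. After $t$ steps the lazy walk is within total variation distance $2^{-\lfloor t/t_{\rm mix}\rfloor}$ of $\pi$ [16, Section 4.5]. Thus $|h|\le2t_{\rm mix}$, which gives $W\le4t_{\rm mix}$ and $R^2\le8|V|t_{\rm mix}^2$.

On a regular graph with gap $g$, we have instead $W\le2/g$ and $R^2\le|V|(1+g^{-2})$. In both cases apply Theorem 2 and $\|\hat\mu_n-\bar\mu_n\|\le1/n$. ∎

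We next compare BNRW with the true finite-length variance of SRW. We allow SRW any fixed weighting of its samples.

**Corollary 2.** *Let $N\ge1$ be an integer with*
$$(1+\varepsilon)N\le\max\Big\{n,\ \frac{\varepsilon^3n^2}{6912\,|E|}\Big\}.$$
*Let $X_0,\dots,X_N$ be stationary SRW, and let $a_0,\dots,a_N$ be real numbers with sum $1$. For every $f$, BNRW started from $\pi$ satisfies*
$$\operatorname{Var}(\bar\mu_n)\le2\operatorname{Var}\Big(\sum_{t=0}^Na_tf(X_t)\Big)+\frac{2\varepsilon s^2}N .$$

*Proof.* Theorem 2 and (1) show that, for every attribute, $\operatorname{Var}(\bar\mu_n)\le(\sigma^2+\varepsilon s^2)/N$. By stationarity, also $\operatorname{Var}(\bar\mu_n)\le s^2$.

Expand $f-\mu$ in an orthonormal eigenbasis of $P$ in $L^2(\pi)$, with coefficients $f_j$ and eigenvalues $\beta_j<1$. Put $r_j=(1+\beta_j)/(1-\beta_j)$, so that $\sigma^2=\sum f_j^2r_j$. Split $f-\mu$ into two functions, with coefficients $f_jN/(N+r_j)$ and $f_jr_j/(N+r_j)$. Apply the first bound to the first function and the second bound to the second. This gives
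$$\operatorname{Var}(\bar\mu_n)\le2\sum_jf_j^2\frac{r_j}{N+r_j}+\frac{2\varepsilon s^2}N .$$

The SRW variance equals $\sum_jf_j^2\,a^{\mathsf T}C_ja$, where $C_j$ is the positive semidefinite matrix $(\beta_j^{|t-t'|})_{0\le t,t'\le N}$. The vector $x=(1,1-\beta_j,\dots,1-\beta_j,1)$ satisfies $C_jx=(1+\beta_j)\mathbf 1$. For $\beta_j>-1$, Cauchy–Schwarz gives
$$a^{\mathsf T}C_ja\ge\frac{(a^{\mathsf T}C_jx)^2}{x^{\mathsf T}C_jx}=\frac{r_j}{N+r_j}.$$
For $\beta_j=-1$ the required lower bound is zero. ∎

The additive term is $2\varepsilon$ times the variance of the mean of $N$ independent samples.

### 3.3 Algorithm BNRW

```
Algorithm 1: Balanced Neighbors Random Walk
Input: starting node u, length n, parameter ε
/* A counter is drawn when first used: w and y from χ, d from ρ. */
query N(u)
repeat
    draw d_u, y_u, and w_uv, y_v for all v in N(u)
until a coin with success probability 3L/4 succeeds
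Y_0 ← u
for t = 1 to n
    repeat
        draw τ from the exponential law with rate 2
        advance the counters at u by τ units of clock time
        select step j with probability λ_j/2, or select nothing
    until a step is selected
    if the step is a move to v: u ← v, and query N(u) unless cached
    d_u ← d_u + 1
    Y_t ← u
```

**Algorithm implementation.** By (4), the first loop is rejection sampling from $\nu$ given the starting node. The inner loop simulates the rates (2) exactly by thinning. A counter that has never been used still has its independent initial value, so it can be drawn on demand. The densities have elementary closed forms. The algorithm does not use $f$, $n$ or any global parameter of $G$ to choose its steps.

**Time and space complexity.** The inner loop runs at most $16/7$ times on average. A step from $u$ thus takes $O(k_u)$ expected operations on real numbers, the same order as reading $N(u)$. The memory is proportional to the total size of the query responses.

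## 4 Lower Bounds

### 4.1 Limits for Every Sampler

Parts (a) and (b) below apply to any random sequence of nodes chosen independently of $f$. The sampler may know the graph and need not follow its edges.

**Theorem 3.**

*(a) Let $Q$ be a positive integer such that every $Q\pi(v)$ is an integer. One may take $Q=2m$ in general and $Q=|V|$ on a regular graph. For every sampler and every $n_0\ge0$, there is $f:V\to\{-1,1\}$ with*
$$\frac1Q\sum_{n=n_0+1}^{n_0+Q}n^2\|\hat\mu_n-\mu\|^2\ge\frac{|V|}{16}.$$

*(b) For every sampler and every $n\le1/(2\max_v\pi(v))$, there is $f:V\to\{-1,1\}$ with $\|\hat\mu_n-\mu\|^2\ge1/(4n)$.*

*(c) There are arbitrarily large graphs with $m=\Theta(|V|^2)$, and attributes on them, with the following property. For every walk with $Y_t\sim\pi$ for all $t$, every interval of $\lfloor m/4\rfloor+1$ consecutive lengths contains an $n$ with $\operatorname{Var}(\hat\mu_n)=\Omega(mW/n^2)$.*

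*Proof.* Let $n_v$ count the visits to $v$ in steps $1,\dots,n$. Choose the values of $f$ as independent uniform signs. The average of $n^2(\hat\mu_n-\mu)^2$ over $f$ is $\sum_v(n_v-n\pi(v))^2$.

For (a), each summand is at least $\operatorname{dist}(n\pi(v),\mathbb Z)^2$. Let $r\ge2$ be the reduced denominator of $\pi(v)$. Over $Q$ consecutive values of $n$, this squared distance has average $(r^2-1)/(12r^2)$ for odd $r$ and $(r^2+2)/(12r^2)$ for even $r$. Both are at least $1/16$.

For (b), every visited node has $n_v-n\pi(v)\ge n_v/2$. The sum is therefore at least $n/4$. In both cases, some $f$ attains at least the average.

For (c), take two cliques of $r\ge3$ nodes. Add a node $o$ adjacent to one node of each clique. Then $m=r(r-1)+2$ and $\pi(o)=1/m$. Let $f=\pm1$ on the two cliques and $f(o)=0$.

Direct substitution shows that $h(o)=0$, that $h=\pm(m-1)$ at the neighbors of $o$, and that $h=\pm(m+r-2)$ elsewhere. Hence
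$$mW=2(m-1)^2+2(r-1)^3\le4m^2.$$
Let $k=\lfloor m/4\rfloor$ and $S_n=n\hat\mu_n$. With probability at least $3/4$, the samples $Y_{n+1},\dots,Y_{n+k}$ avoid $o$. In that case $|S_{n+k}-S_n|=k$. So $\max\{\mathbb ES_n^2,\mathbb ES_{n+k}^2\}\ge3k^2/16=\Omega(mW)$. ∎

Fix $\varepsilon$. Part (a) shows that the second bound of Corollary 1 is within a factor $O(t_{\rm mix})$ of optimal on every graph, in the averaged sense stated. On regular expanders, (a) and (b) match both regimes of Corollary 1 up to constants. Part (c) shows that the factor $|E|$ in the bound $O(|E|W/n^2)$ cannot be reduced in general.

### 4.2 CNRW at Finite Sample Sizes

We use the definition in [1, Section 3.1]. Each directed edge $u\to v$ carries a deck made of independent uniform permutations of $N(v)$. After crossing $u\to v$, the walk moves to the next card of that deck. The very first move is uniform.

The discussion in [1] interprets its asymptotic theorem as a comparison of mean squared errors at each finite length. That interpretation fails.

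**Theorem 4.** *Let $G$ consist of a hub $o$ with $M\ge256$ legs $o-a_i-a_i'$, and let $f$ be the indicator of $o$. Start all walks from $\pi$, and fix $\varepsilon$. For every $n\ge1024$, the mean squared error of $\hat\mu_n$ is*
$$\Omega\big(\min\{1,M^2/n^2\}\big)\ \text{for CNRW},\qquad O(1/n)\ \text{for SRW},\qquad O\big(\min\{1/n,M/n^2\}\big)\ \text{for BNRW}.$$
*The implied constants do not depend on $M$ or $n$.*

*Proof.* Here $\mu=1/4$. Under SRW, the distance from the hub is a three-state chain that does not depend on $M$. So the SRW error and the values of $h$ do not depend on $M$, and $R^2=O(M)$. This gives the two upper bounds.

For CNRW, condition on starting at $o$, which has probability $1/4$. Put $r=\lfloor n/4\rfloor$ and $\ell=\min\{r,M\}$. Consider the first $r$ excursions from the hub.

The sequence of legs depends only on the first move and the decks of the edges $a_i\to o$. A leg that has never been entered is still available in each of these decks. So if $j$ legs have been entered, the next one is new with probability at least $1-j/M$. The expected number of legs entered is thus at least $M(1-e^{-r/M})\ge\ell/2$. The number is always at most $\ell$.

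Condition on the sequence of legs, and suppose leg $i$ is entered $r_i$ times. Let $s_i$ count the leaf cards among the first $r_i$ cards of the deck of $o\to a_i$. Then $|s_i-r_i/2|\le1/2$ and $\mathbb Es_i=r_i/2$. If $r_i\ge1$, then $\Pr(s_i\ge1)\ge1/2$.

The deck of $a_i'\to a_i$ is read up to its $s_i$-th hub card. It supplies $s_i-\xi_i$ further leaf cards. Here $\xi_i=0$ if $s_i=0$, and otherwise $\xi_i$ is a fair bit recording the order of the last pair. The time spent in leg $i$ is $2r_i+2(2s_i-\xi_i)$. If $T$ is the time of the $r$-th return to the hub, then
$$4r-T=\sum_i(2r_i-4s_i+2\xi_i).$$
Each entered leg contributes at most $4$, with conditional mean at least $1/2$. The other legs contribute nothing. So $4r-T\le4\ell$ and $\mathbb E(4r-T)\ge\ell/4$, which imply
$$\Pr(4r-T\ge\ell/8)\ge1/32.$$

A two-card deck never yields three leaf cards in a row, so an excursion takes at most $8$ steps. On the event above, the number of hub visits in steps $1,\dots,n$ is therefore at least
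$$r+\lfloor\ell/64\rfloor\ge n/4+\ell/64-2\ge n/4+\ell/128,$$
because $\ell\ge256$. The error is thus at least $\ell/(128n)$ with probability at least $1/128$. ∎

At $n=\Theta(M)$, CNRW is worse than SRW by a factor $\Omega(|V|)$. It is worse than BNRW by a factor $\Omega(|V|)$ for all $n\ge\max\{M,1024\}$.

## 5 Discussions

**Other base walks.** Let $P$ be any irreducible reversible kernel without loops. Replace $1/k_u$ by $P(u,v)$ in the speeds, the rates and the neighbor averages. The proofs of Theorems 1 and 2 then carry over, with two changes. A move has law $\pi(u)P(u,v)$, and $mW$ is replaced by $\sum_{uv\in E}(h(u)-h(v))^2$ in the definition of $R$.

**What is not claimed.** As in the theorem of [1], we compare walks at equal numbers of steps. The number of steps bounds the number of queries, but we do not compare walks at equal numbers of *distinct* queries. The lower bounds concern equal-weight averages, since a sampler that has cached the whole graph can compute $\mu$ exactly.

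Corollary 2 loses a factor $2$ and an additive term. We do not prove exact domination of SRW at every length. The constants are not optimized and we report no experiments, so practical gains remain to be measured.

## 6 Related Work

**History-aware sampling.** The comparison in [1] builds on Neal's stratification argument [2], as does the analysis of non-backtracking walks in [3]. The samplers of [4, 5] reduce the constant in an $n^{-1/2}$ central limit theorem.

The strongest earlier rates we know are those of [6, 7]. For a walk without idle steps and with $\mu=0$, their common mechanism can be written as
$$\sum_{t<n}f(Y_t)=h(Y_0)-h(Y_n)+\sum_u\sum_{v\in N(u)}\Big(n_{uv}-\frac{n_u}{k_u}\Big)(h(v)-h(u)).$$
Here $n_{uv}$ counts moves from $u$ to $v$, and $n_u=\sum_vn_{uv}$. Bounded exit imbalances give a total error of order $\sum_{uv\in E}|h(u)-h(v)|\le m\sqrt W$. Applied to directed edges as states, this argument also gives CNRW an $O(1/n)$ error. We therefore claim neither that rate nor zero asymptotic variance as new.

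Theorem 2 replaces the sum of absolute values by a root of a sum of squares. In mean square, this improves the general bound from $m\sqrt W$ to $\sqrt{mW}$. The theorem also gives the node-based bound and a guarantee at short lengths.

**Self-repelling processes.** The closest source of our technique is the work of Horváth, Tóth and Vető [8]; see also [9]. They run a continuous-time self-avoiding walk on $\mathbb Z^d$ from a stationary Gibbs profile of local times, and split its generator into symmetric and antisymmetric parts. Our edge counters adapt their dynamics, with independent initial values that can be drawn locally.

Such processes are closely related to event-chain Monte Carlo [12, 13]. Suwa [14] gives a discrete version for lattice models. Steering by accumulated deficits is also the principle of herding [17].

The forward–backward decomposition comes from [10], and [11] uses it for non-reversible processes. Time reversal of piecewise deterministic processes is studied in [15]. The inequality for $a^{\mathsf T}C_ja$ in Corollary 2 is the classical least squares bound for a first-order autoregression. To our knowledge, the stationary node counters, the exact passage to a discrete equal-weight walk, and the resulting bounds are new.

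## 7 Conclusions

BNRW turns the asymptotic comparison of [1] into bounds that hold on every graph at every sample size. It preserves the stationary distribution exactly, stays close to the variance guarantee of SRW at short lengths, and gains a finite population correction at long lengths. That correction is optimal up to constants on regular expanders and in the worst case over graphs. Two questions remain: whether the factor $2$ in Corollary 2 can be removed, and whether a similar guarantee holds per distinct query.
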